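# One Exact Aggregation per Digit: Near-Optimal Convex Optimization Over Directed Broadcast Networks With Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the communication needed by $n$ agents to minimize the average of their convex functions in dimension $p$ when they do not know who receives their broadcasts. Row-stochastic methods handle this by attaching an $n$-dimensional vector to every message. We introduce a randomized variance-reduced center-of-gravity method, VRCG, that reaches relative accuracy $\epsilon$ with only $\log_2(p/\epsilon)+O(1)$ exact aggregations of the agents' subgradients. It needs neither smoothness nor strong convexity.

On synchronous time-varying digraphs with known dynamic diameter $D$ and messages of $B=\tilde\Omega(p)$ bits, VRCG takes $\tilde O(D((n+p^5)/B+p))$ rounds per digit of accuracy. Conversely, for large $n$, $D\ge2$, $B\le n/400$ and $\epsilon\le n^{-5}$, every algorithm needs $\Omega(Dn/(B\log n))$ rounds per digit, even for scalar problems with condition number 2. The two bounds match up to logarithmic factors when $n\ge p^5$ and $B\le n/(400p)$.

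On a shared broadcast channel, VRCG uses $\tilde O(np+p^5)$ bits per digit, compared with $\tilde O(np^2)$ for cutting-plane methods. At high accuracy this is optimal up to logarithmic factors for $n\ge p^4$. All results concern communication only; local computation is unrestricted.

## 1. Introduction

In sensor networks and decentralized learning, many agents must agree on a decision that depends on all of their data, while each can transmit only a short message at a time. The underlying consensus optimization problem is

$$
f^*\triangleq\min_{x\in\mathcal X}\ \bar f(x),\qquad \bar f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$

where $\mathcal X\subset\mathbb R^p$ is common knowledge and the convex function $f_i$ is known only to agent $i$. Given a bound $\Delta\ge\max_{\mathcal X}\bar f-f^*$, we call $x\in\mathcal X$ an *$\epsilon$-solution* if $\bar f(x)-f^*\le\epsilon\Delta$. A *digit* means a factor of two in $\epsilon$.

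We first review work on undirected and directed networks, and then work that counts bits.

On undirected networks, the distributed subgradient method [2] converges sublinearly. For smooth and strongly convex functions, EXTRA [3] converges linearly. Optimal rates for black-box first-order methods are known for static [4] and time-varying [5] graphs.

On directed networks, Push-DIGing [6] converges linearly provided that agents know their out-degrees. Row-stochastic methods [7] remove this requirement by propagating an $n$-dimensional eigenvector estimate. The FRSD method of Ghaderyan, Aybat, Aguiar and Pereira [1] shortens the resulting message from $2p+n$ to $p+n$ numbers. Its authors identify the remaining $n$ as a cost of not knowing out-degrees. In their experiments with $n>p$, it dominates the communication.

Later work gives near-optimal nonconvex rates within a class of row-stochastic methods [8], and exact convergence on time-varying broadcast networks [9]. Both keep the $n$-dimensional vector. Kuhn and Oshman [10] showed that counting the nodes of a static digraph of diameter two takes $\Omega(n/B)$ rounds with $B$-bit messages. That is a one-time cost, which does not limit the rate of convergence.

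The bit complexity of (1) goes back to Tsitsiklis and Luo [11]. For two agents with general convex functions, their upper bound is quadratic in $p$. For $n$ agents on a shared channel, the best general bound we know is $\tilde O(np^2)$ bits per digit [12]. Sharper results concern structured problems, such as linear programs and regression [13], or well-conditioned objectives [14].

This raises two questions. How often must the overhead of order $n$ be paid? Does the answer depend on conditioning, smoothness or dimension?

*Contributions:* We show that, up to logarithmic factors, the overhead must be paid once per digit on time-varying networks, and that once per digit suffices for every convex problem.

1. VRCG solves (1) with one exact aggregation per digit, plus $\log p+O(1)$ more, in every dimension (Theorem 1). All its other communication consists of rough estimates of scalar sums and messages from $\tilde O(p^3)$ sampled agents per iteration. Classical cutting-plane methods use order $p$ exact aggregations per digit.
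2. On synchronous time-varying digraphs with known dynamic diameter $D$ and $B=\tilde\Omega(p)$, VRCG takes $\tilde O(D((n+p^5)/B+p))$ rounds per digit (Theorem 2).
3. For large $n$, $D\ge2$, $B\le n/400$ and $\epsilon\le n^{-5}$, every algorithm needs $\Omega(Dn/(B\log n))$ rounds per digit (Theorem 3). This bound assumes nothing about linearity, memory or local computation. It determines the optimal rate when $n\ge p^5$ and $\tilde\Omega(p)\le B\le n/(400p)$ (Corollary 1).
4. On a shared channel with $n\ge p^4$ and $\epsilon\le(5n)^{-4}$, the bit complexity of (1) is $\tilde\Theta(np\log(1/\epsilon))$ (Theorem 4). In this range, general convex optimization costs no more than averaging $n$ vectors, up to logarithmic factors.

*Notation:* Throughout, $n\ge2$, the accuracy $\epsilon$ and the failure probability $\delta$ lie in $(0,1/2]$, and $\log$ has base two. We set
$$\Lambda\triangleq\log(2np/\delta)+\log\log(4/\epsilon).$$
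The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\Lambda$, so they hide no factor $\log(1/\epsilon)$. We write $t_+=\max\{t,0\}$. For a convex body $K$ with centroid $x$, and $Y$ uniform on $K$, we use the Euclidean norm
$$\|a\|_K\triangleq\big(\mathbb E\langle a,Y-x\rangle^2\big)^{1/2}.$$

## 2. Design, Comparison and Motivation of VRCG

Each agent knows $n$, its own index, and the common parameters of the problem. In round $t$, it broadcasts $B$ bits and receives the broadcasts and indices of its in-neighbors in a digraph $\mathcal G_t$. It is not told its out-neighbors or their number. Local computation, including real arithmetic, is free.

**Assumption 1.** The agents know an integer $D$ with the following property. Within any $D$ consecutive rounds, every agent can reach every other along a time-respecting path that uses at most one edge per round.

For example, $D=n-1$ is valid if every $\mathcal G_t$ is strongly connected.

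**Assumption 2.** The set $\mathcal X$ is compact and convex with nonempty interior. Every $f_i$ is convex and continuous on $\mathcal X$, and $\Delta>0$ is known.

At an interior point, $\nabla f_i(x)$ denotes a subgradient chosen by agent $i$, and $\nabla\bar f(x)$ denotes the average of these choices.

### 2.1 VRCG Algorithm

All agents maintain the same convex body $K\subseteq\mathcal X$, anchor point $c$, scale $\omega>0$, and approximation $\hat g$ of $g\triangleq\nabla\bar f(c)$. The parameters are

$$
\theta\triangleq\frac{2^{-28}}p,\qquad
J\triangleq\Big\lceil10p\ln\frac p{\theta\epsilon}\Big\rceil+\Big\lceil\log\frac{4p}\epsilon\Big\rceil,\qquad
\lambda\triangleq\ln\frac{206\,pJ}\delta,\qquad
N\triangleq\Big\lceil\frac{2p\lambda}{\theta^2}\Big\rceil .
$$

Thus $J=O(p\log(p/\epsilon))$, $\lambda=O(\Lambda)$ and $N=O(p^3\Lambda)$. We have not optimized the constants.

**Definition 1.** Let $x$ be the centroid of $K$. For each agent $i$, put

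$$
a_i\triangleq\nabla f_i(x)-\nabla f_i(c),\qquad
d_i\triangleq f_i(x)-f_i(c)-\langle\nabla f_i(c),x-c\rangle\ge0,
$$
$$
h_i(y)\triangleq\max\{\langle a_i,y-x\rangle,\,-d_i\},\qquad
s_i\triangleq\omega+d_i+\|a_i\|_K .
$$

Let $\bar d$ and $S$ be the averages of the $d_i$ and of the $s_i$, respectively.

> **Algorithm 1 (VRCG)**
>
> 1. Set $K\gets\mathcal X$, $c\gets$ the centroid of $K$, and $\omega\gets4p\Delta$. **Refresh** $\hat g$.
> 2. While $\omega>\epsilon\Delta$:
>    - (a) Compute the quantities in Definition 1.
>    - (b) **Estimate** $S$, obtaining a common value $\hat S$.
>    - (c) Each agent $i$ independently joins a set $I$ with probability $q_i\triangleq\min\{1,Ns_i/(n\hat S)\}$.
>    - (d) Each $i\in I$ **publishes** a rounded copy $\hat h_i$ of $h_i/(nq_i)$.
>    - (e) Put $\hat\varphi(y)\triangleq\langle\hat g,y-x\rangle+\sum_{i\in I}\hat h_i(y)$ and $K'\triangleq\{y\in K:\hat\varphi(y)\le7\theta\hat S\}$.
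>    - (f) If $\operatorname{vol}K'\le0.9\operatorname{vol}K$, set $K\gets K'$. Otherwise set $c\gets x$ and $\omega\gets\omega/2$, and **Refresh** $\hat g$.
> 3. Output $c$.

Only the three operations in boldface use communication. In each, vectors are written in a common orthonormal basis for $\|\cdot\|_K$.

*Refresh.* Let $\eta\triangleq\theta\omega/(4p^{3/2})$. Agent $i$ rounds $\nabla f_i(c)/\eta$ to a nearest point $z_i\in\mathbb Z^p$. The network computes $\sum_i z_i$ modulo $2^w$, where $w\triangleq\lceil\log(4n\sqrt p/\theta)\rceil$. We call this an *exact aggregation*. Then $\hat g$ is $\eta/n$ times the representative of the sum in $[-2^{w-1},2^{w-1})^p$.

*Estimate.* This is any procedure that returns $\hat S\in[S,64S]$ with probability at least $1-e^{-\lambda}$ whenever all $s_i/\omega$ lie in $[1,3n/\epsilon]$.

*Publish.* Agent $i$ rounds $d_i/(nq_i)$ and the coordinates of $a_i/(nq_i)$ to multiples of $\theta\hat S/(4Np^{3/2})$. It makes them known to all agents, and they define the convex function $\hat h_i$. If $\hat S\ge S$, these numbers have magnitude at most
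$$s_i/(nq_i)=\max\{s_i/n,\hat S/N\}\le\hat S.$$
A publication therefore takes $O(p\Lambda)$ bits, including the sender's index.

To bound communication in every run, we clip numbers that fall outside these ranges. We also stop after $J$ iterations, or as soon as $|I|>2N$ or $\operatorname{vol}K'=0$.

### 2.2 Related Methods

*Row-stochastic methods.* The methods of [1, 7, 9] send $n$ debiasing coefficients with every message. VRCG needs such coefficients only during Refresh.

*Cutting-plane methods.* The center-of-gravity method [17] and its descendants need no conditioning assumption. However, every cut uses the full subgradient, and order $p$ cuts are made per digit.

*Variance-reduced methods.* SVRG [15] and Katyusha [16] sample gradient differences relative to an anchor. We borrow this idea. Their variance bounds rely on smoothness, and their rates depend on the condition number $\kappa$.

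| Method | Function class | Full aggregations per digit | Numbers sent per digit on a shared channel |
|---|---|---|---|
| Accelerated gradient | smooth, strongly convex | $\sqrt\kappa$ | $np\sqrt\kappa$ |
| Katyusha [16] | smooth, strongly convex | $1+\sqrt{\kappa/n}$ | $(n+\sqrt{n\kappa})p$ |
| Cutting planes [12, 17] | convex | $p$ | $np^2$ |
| VRCG | convex | $1$ | $np+p^5$ |

**Table 1.** Communication of different methods, omitting constant and logarithmic factors.

We also use three other known ideas: truncated models with two affine pieces [18], importance sampling in a well-rounded basis [19], and transmission modulo a power of two when the result is known approximately [20].

### 2.3 Cutting-Plane Motivation

Without smoothness, the differences $a_i$ can be large and cancel in the average. A sampled estimate of $\nabla\bar f(x)$ is then useless. VRCG instead samples the convex model

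$$
\varphi(y)\triangleq\langle g,y-x\rangle+\frac1n\sum_i h_i(y).
$$

The subgradient inequalities at $x$ and at $c$ give

$$
\langle\nabla\bar f(x),y-x\rangle\le\varphi(y)\le\bar f(y)-\bar f(x),\qquad y\in\mathcal X. \tag{2}
$$

The functions $h_i+d_i$ are nonnegative, so they cannot cancel. Large differences $a_i$ therefore make $\varphi$ large on a constant fraction of $K$, and that fraction can be removed. If no such fraction can be removed, we will show that $x$ is a strictly better anchor than $c$.

## 3. Main Results

### 3.1 Convergence of VRCG

We begin with two known geometric facts.

**Lemma 1.** Let $K\subset\mathbb R^p$ be a convex body with centroid $x$, and let $Y$ be uniform on $K$. For all $a\in\mathbb R^p$ and $t\ge0$:

(a) $\|a\|_K\le\max_{y\in K}\langle a,y-x\rangle\le2p\|a\|_K$;

(b) $\mathbb P(\langle a,Y-x\rangle\ge t\|a\|_K)\ge1/e-t$.

Part (a) follows from [21, Theorem 4.1], by which an isotropic body contains the unit ball and lies in the ball of radius $p+1$. Part (b) is the robust form of Grünbaum's inequality in [22].

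Fix a minimizer $x^*$ and a simplex $\mathcal T_0\subseteq\mathcal X$ of maximum volume. By maximality, all barycentric coordinates of a point of $\mathcal X$ are at most one. Hence $\mathcal X$ lies in a translate of $-p\mathcal T_0$. The simplex $\mathcal T\triangleq x^*+\theta\epsilon(\mathcal T_0-x^*)$ therefore satisfies

$$
\operatorname{vol}\mathcal T\ge(\theta\epsilon/p)^p\operatorname{vol}\mathcal X,\qquad
\max_{\mathcal T}\bar f\le f^*+\theta\epsilon\Delta. \tag{3}
$$

**Definition 2.** The state of VRCG is *valid* if $\mathcal T\subseteq K$ and, for all $y\in K$,

$$
|\langle g,y-c\rangle|\le\omega/2,\qquad|\langle\hat g-g,y-c\rangle|\le\theta\omega/2. \tag{4}
$$

Since $x\in K$, a valid state also satisfies $|\langle g,y-x\rangle|\le\omega$ and $|\langle\hat g-g,y-x\rangle|\le\theta\omega$ on $K$.

**Lemma 2.** If $c$ is the centroid of $K$ and $\|\nabla\bar f(c)\|_K\le\omega/(4p)$, then (4) holds after Refresh.

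*Proof.* The first inequality follows from Lemma 1(a). Every coordinate of $\sum_i z_i$ has magnitude at most $n(\sqrt p/\theta+1/2)<2^{w-1}$, so the integer sum is recovered exactly. Thus $\|\hat g-g\|_K\le\eta\sqrt p/2=\theta\omega/(8p)$. Lemma 1(a) now gives the second inequality. ∎

The next lemma controls the sampling error.

**Lemma 3.** Suppose an iteration starts from a valid state. With probability at least $1-206\,pe^{-\lambda}$, we have $S\le\hat S\le64S$ and $|I|\le2N$, and the inequality

$$
|\hat\varphi(y)-\varphi(y)|\le\theta\varphi(y)+5\theta\hat S \tag{5}
$$

holds at all vertices of $\mathcal T$ and on a subset of $K$ of relative volume at least $0.99$.

*Proof.* We first check the range required by Estimate. The functions
$$e_i(y)\triangleq f_i(y)-f_i(c)-\langle\nabla f_i(c),y-c\rangle$$
are nonnegative. By (4), their average is at most $\Delta+\omega/2$ on $K$. Moreover, $d_i+\langle a_i,y-x\rangle\le e_i(y)$. Maximizing over $y\in K$ and using Lemma 1(a) gives $d_i+\|a_i\|_K\le n(\Delta+\omega/2)$. Since $\omega>\epsilon\Delta$, we obtain $1\le s_i/\omega\le3n/\epsilon$.

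Thus Estimate fails with probability at most $e^{-\lambda}$. Condition on a value $\hat S\in[S,64S]$. Then $\mathbb E|I|\le N$, and Chernoff's bound gives $\mathbb P(|I|>2N)\le e^{-N/3}\le e^{-\lambda}$.

Fix $y\in K$, and put
$$\tilde\varphi(y)\triangleq\langle g,y-x\rangle+\sum_{i\in I}\frac{h_i(y)}{nq_i},\qquad m(y)\triangleq\frac1n\sum_i|h_i(y)|.$$
Then $\mathbb E\tilde\varphi(y)=\varphi(y)$. Because $h_i\ge-d_i$,

$$
m(y)\le\frac1n\sum_i h_i(y)+2\bar d\le\varphi(y)+\omega+2\bar d\le\varphi(y)+2S. \tag{6}
$$

Agents with $q_i=1$ contribute no randomness. For the others, $|h_i(y)|\le|\langle a_i,y-x\rangle|\le2ps_i$, so
$$|h_i(y)|/(nq_i)\le\beta\triangleq2p\hat S/N.$$
The variance of $\tilde\varphi(y)$ is therefore at most $\beta m(y)$. By Bernstein's inequality, except with probability $2e^{-\lambda}$,

$$
|\tilde\varphi(y)-\varphi(y)|\le\sqrt{2\beta m(y)\lambda}+\tfrac23\beta\lambda
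\le\theta m(y)+\frac{\beta\lambda}\theta\le\theta\varphi(y)+3\theta\hat S. \tag{7}
$$

The last step uses (6) and the choice of $N$.

Inequality (7) fails at some vertex of $\mathcal T$ with probability at most $2(p+1)e^{-\lambda}$. By Fubini's theorem and Markov's inequality, it fails on more than one percent of $K$ with probability at most $200e^{-\lambda}$.

Finally, by Lemma 1(a), rounding changes each published function by at most $\theta\hat S/(2N)$ on $K$. If $|I|\le2N$, then $|\hat\varphi-\tilde\varphi|\le\theta\omega+\theta\hat S\le2\theta\hat S$ on $K$, so (7) implies (5). The failure probabilities add up to at most $(2p+204)e^{-\lambda}\le206\,pe^{-\lambda}$. ∎

We now prove the central fact: a failed cut certifies a better anchor.

**Lemma 4.** Suppose an iteration starts from a valid state and the conclusions of Lemma 3 hold. Then $\mathcal T\subseteq K'$. If moreover $\operatorname{vol}K'>0.9\operatorname{vol}K$, then
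$$\|\nabla\bar f(x)\|_K\le\omega/(8p).$$

*Proof.* Let $v$ be a vertex of $\mathcal T$. By (2) and (3), $\varphi(v)\le\theta\epsilon\Delta\le\theta\hat S$. Then (5) gives $\hat\varphi(v)\le7\theta\hat S$. Since $K'$ is convex, $\mathcal T\subseteq K'$.

Now suppose $\operatorname{vol}K'>0.9\operatorname{vol}K$. Let $U$ be the set of points of $K'$ that satisfy (5). Its relative volume in $K$ is at least $0.89$. On $U$ we have $(1-\theta)\varphi\le12\theta\hat S$, and hence

$$
\varphi(y)\le\gamma\triangleq2^{10}\theta S,\qquad y\in U. \tag{8}
$$

Lemma 1(b) with $t=1/8$ shows that every vector $a$ satisfies

$$
\mathbb E\big[\langle a,Y-x\rangle_+\mathbf 1_{\{Y\in U\}}\big]
\ge\frac{\|a\|_K}8\Big(\frac1e-\frac18-0.11\Big)\ge\frac{\|a\|_K}{64}. \tag{9}
$$

We apply (9) twice. First take $a=\nabla\bar f(x)$. By (2) and (8),

$$
\|\nabla\bar f(x)\|_K\le64\gamma. \tag{10}
$$

Next, $\langle a_i,y-x\rangle_+\le h_i(y)+d_i$. On $U$, the average of the right side over $i$ is at most $\gamma+\omega+\bar d$. Averaging (9) over $a=a_i$ gives

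$$
\frac1n\sum_i\|a_i\|_K\le64(\gamma+\omega+\bar d). \tag{11}
$$

It remains to bound $\bar d$. For a vertex $v$ of $\mathcal T$, we combine (3), (10) and Lemma 1(a) to get
$$\bar f(x)-f^*\le\langle\nabla\bar f(x),x-v\rangle+\theta\epsilon\Delta\le128p\gamma+\theta\omega.$$
Since $\bar f(c)\ge f^*$, (4) yields
$$\bar d=\bar f(x)-\bar f(c)-\langle g,x-c\rangle\le\omega+128p\gamma.$$
Together with (11), this gives

$$
S\le65(\omega+\bar d)+64\gamma\le130\,\omega+2^{14}p\gamma=130\,\omega+S/16 .
$$

Thus $S\le2^8\omega$. Substituting in (10) gives $\|\nabla\bar f(x)\|_K\le2^{24}\theta\omega=\omega/(16p)$. ∎

**Theorem 1.** Under Assumption 2, VRCG outputs an $\epsilon$-solution with probability at least $1-\delta$. It makes at most $\lceil\log(4p/\epsilon)\rceil+1$ exact aggregations, each on vectors of $O(p\log(np))$ bits. It runs $O(p\log(p/\epsilon))$ iterations, each with one Estimate and $O(p^3\Lambda)$ publications of $O(p\Lambda)$ bits.

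*Proof.* Initially, Lemma 1(a) and convexity give
$$\|g\|_{\mathcal X}\le\max_{y\in\mathcal X}\langle g,y-c\rangle\le\Delta=\omega/(4p).$$
So the first state is valid by Lemma 2.

Suppose an iteration starts from a valid state and the conclusions of Lemma 3 hold. A cut preserves (4) because $K$ shrinks, and it preserves $\mathcal T\subseteq K$ by Lemma 4. A change of anchor preserves validity by Lemmas 4 and 2. By the choice of $\lambda$, with probability at least $1-\delta$ these conclusions hold in every iteration.

On that event, (3) limits the number of cuts to $10p\ln(p/(\theta\epsilon))$. The loop ends after $\lceil\log(4p/\epsilon)\rceil$ changes of anchor. It therefore ends within $J$ iterations, with $\omega\le\epsilon\Delta$. For a vertex $v$ of $\mathcal T$,
$$\bar f(c)\le\bar f(v)+\langle g,c-v\rangle\le f^*+\theta\epsilon\Delta+\omega/2\le f^*+\epsilon\Delta.$$
The communication counts follow from Section 2.1. ∎

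### 3.2 Implementation Over Directed Graphs

Estimate and Publish use standard tools: minima of exponential variables [23] and flooding [27].

**Lemma 5.** Under Assumption 1, let $B\ge Cp\Lambda^2$ for a sufficiently large absolute constant $C$. Then Estimate takes $D$ rounds, and the publications of one iteration take $O(D(1+p^4\Lambda^2/B))$ rounds.

*Proof.* Fix an odd integer $k\ge8\lambda$ with $k=O(\lambda)$. Agent $i$ draws $k$ independent exponential variables of rate $s_i/\omega$. It clips each to $[\epsilon/(24n^2),8]$ and rounds it up to a power of two. The result takes $O(\Lambda^2)$ bits. The network floods coordinatewise minima for $D$ rounds. Clipping and rounding are monotone, so they commute with taking minima.

Put $\Sigma=nS/\omega\in[n,3n^2/\epsilon]$. Before clipping and rounding, each minimum is exponential with rate $\Sigma$. It lies in $[1/(8\Sigma),4/\Sigma]$ with probability $e^{-1/8}-e^{-4}>3/4$. By Hoeffding's inequality, the median $M$ of the rounded minima lies in $[1/(8\Sigma),8/\Sigma]$, except with probability $e^{-k/8}$. So $\hat S=8\omega/(nM)$ meets the specification.

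A message holds $k'=\Theta(B/(p\Lambda))$ publications. For $D$ rounds, each agent forwards the $k'$ outstanding publications of smallest index that it knows. The $k'$ globally smallest are never displaced, so all agents learn and identify them. Repeating this $\lceil(2N+1)/k'\rceil$ times either delivers all publications or shows that $|I|>2N$. ∎

An exact aggregation must count each contribution once, although it may arrive along many paths. As in network coding [24] and in [9], we attach coefficients to each linear combination. We work modulo $2^w$, where repeated corrections drive the coefficient errors to zero.

**Lemma 6.** Under the hypotheses of Lemma 5, an exact aggregation can be performed deterministically in $O(D\Lambda(1+n\Lambda^2/B))$ rounds.

*Proof.* Put $\ell=\lfloor\log n\rfloor+1$. Split the agents into groups of size at most $b=\min\{n,\lfloor B/(2\ell w)\rfloor\}$, and sum one group at a time. Below, $j$ ranges over one group, and arithmetic is modulo $2^w$.

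All agents know residues $r_j$, initially $1$, and the vector $s=\sum_j(1-r_j)z_j$, initially $0$. A *row* is a pair $(v,u)$ with $u=\sum_j v_jr_jz_j$. Sums of rows are rows. A collection of rows *covers* $j$ if one of them has odd $v_j$.

The sum of a uniformly random subcollection has odd $v_j$ with probability $1/2$ for each covered $j$. This proves the following:

($*$) For any nonnegative weights on the covered indices, some sum of rows is odd on indices that carry at least half of the total weight.

Apply ($*$) repeatedly, with unit weights on the indices not yet covered by the chosen sums. Since $2^\ell>b$, this compresses any collection to at most $\ell$ rows that cover the same indices. These rows occupy at most $(b+p)\ell w\le B$ bits.

At the start of a phase, each member $j$ creates the row whose $v$ is the $j$-th unit vector and whose $u$ is $r_jz_j$. For $D$ rounds, all agents broadcast their rows, pool them with those received, and compress. By Assumption 1, agent 1 then covers the whole group.

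Let $|r|_2=2^{-a}$ if $r\ne0$ and $2^a$ is the largest power of two dividing $r$. Let $|0|_2=0$. Agent 1 applies ($*$) with weights $|r_j|_2$, and floods the resulting row $(v,u)$ in $D$ more rounds. All agents then set
$$s\gets s+u,\qquad r_j\gets r_j(1-v_j).$$
This preserves the identity for $s$. No $|r_j|_2$ increases, and $|r_j|_2$ is at least halved when $v_j$ is odd. So $\sum_j|r_j|_2$ is multiplied by at most $3/4$ in each phase.

After $3(w+\ell)$ phases, this sum is below $2^{-w}$. Hence all $r_j$ vanish and $s=\sum_j z_j$. The total time is $6D(w+\ell)\lceil n/b\rceil$. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $B\ge Cp\Lambda^2$. With probability at least $1-\delta$, all agents obtain the same $\epsilon$-solution within

$$
O\Big(D\Lambda^3\Big(\frac{n+p^5}B+p\Big)\log\frac p\epsilon\Big)
$$

rounds. This holds even if the graphs are chosen adaptively.

*Proof.* Multiply the counts in Theorem 1 by the costs in Lemmas 5 and 6. The outcomes of the three operations do not depend on the graph sequence, so adaptivity does not affect the success probability. ∎

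## 4. Lower Bounds

In this section, each agent may know its whole function and use unlimited memory and shared randomness. We use the two-relay bottleneck of [10] together with round elimination on a tree, in the spirit of [26]. The main work is to show that effort spent on one digit barely helps with later digits.

### 4.1 Time-Varying Broadcast Networks

Let $n$ be large, $D\ge2$ and $B\le n/400$.

*The network.* Agents 1 and 2 are *hubs*, and the other $m=n-2$ agents are *sensors*. A round is *active* if its index is a multiple of $\lfloor D/2\rfloor$. The other rounds have no edges.

In an active round, every agent hears both hubs. Each sensor has one of three *types*: it is heard by hub 1 only, by hub 2 only, or by both. There are no other edges. Any $D$ consecutive rounds contain two active rounds, so Assumption 1 holds.

An *epoch* consists of $\tau\lfloor D/2\rfloor$ rounds, where $\tau\triangleq\lfloor m/(200B)\rfloor$. Types are drawn independently and uniformly at the start of each epoch. In the active rounds of an epoch, each agent broadcasts $W\triangleq\tau B\le m/200$ bits.

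*The functions.* Sensor $j$ holds independent uniform labels $z_j(\nu)\in\{0,\dots,n-1\}$, one for each finite word $\nu$ over $\mathbb Z_n$. Let $\nu_0$ be the empty word. Define
$$\sigma_{s+1}\triangleq\sum_j z_j(\nu_s),$$
and obtain $\nu_{s+1}$ by appending $\sigma_{s+1}\bmod n$ to $\nu_s$. Put $\rho\triangleq1/(4n^2+1)$.

**Lemma 7.** There are $\frac23$-strongly convex, $\frac43$-smooth functions $f_i:\mathbb R\to\mathbb R$, each depending only on the labels of agent $i$, whose average is minimized at
$$x^*=\sum_{s\ge1}\rho^s\sigma_s\in[0,1/4].$$
Any point within $\rho^k/4$ of $x^*$ determines $\sigma_1,\dots,\sigma_k$.

*Proof.* Let $\mathcal C$ be the set of sums $\sum_{s\ge1}\rho^s\alpha_s$ with $\alpha_s\in\{0,\dots,n^2\}$. We have $n^2\sum_{r>s}\rho^r=\rho^s/4$. So two points of $\mathcal C$ whose expansions first differ at position $s$ are at least $3\rho^s/4$ apart. Rounding to a nearest point of $\mathcal C$ therefore proves the last claim.

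For $x\in\mathcal C$, let $\nu_s(x)$ be the word of the residues of its first $s$ coefficients. Put
$$\psi_j(x)\triangleq n\sum_{s\ge1}\rho^s z_j(\nu_{s-1}(x)).$$
If $x,x'\in\mathcal C$ first differ at position $s$, the first $s$ terms of the two series agree. Hence
$$|\psi_j(x)-\psi_j(x')|\le\rho^s/4\le|x-x'|/3.$$
Extend $\psi_j$ to a $\frac13$-Lipschitz function on $\mathbb R$. Set $f_j'(x)=x-\psi_j(x)$ for sensors and $f_i'(x)=x$ for hubs. The curvature bounds follow. Since $\frac1n\sum_j\psi_j(x^*)=x^*$, the average derivative vanishes at $x^*$. ∎

The next lemma says that the two hubs cannot easily combine overlapping views. Its proof uses the tensorization argument familiar from maximal correlation [25].

**Lemma 8.** Let $Z_j$ be independent finite random variables, one per sensor, independent of the types. Let $A_j=Z_j$ if hub 1 hears $j$, and $A_j=\star$ otherwise. Define $A_j'$ in the same way for hub 2. Let $\chi_j(Z_j)$ be complex numbers of modulus one, and suppose $|\mathbb E\chi_j|\le1/4$ for at least $m_0$ indices. Then every event of the form $E=\{A\in\mathcal A,\ A'\in\mathcal A'\}$ satisfies
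$$\Big|\mathbb E\Big[\mathbf 1_E\prod_j\chi_j\Big]\Big|\le(7/8)^{m_0/2}.$$

*Proof.* Define $T_j:L^2(A_j)\to L^2(A_j')$ by $T_ju=\mathbb E[\chi_ju(A_j)\mid A_j']$. Its norm is at most one. Write $u$ for $u(Z_j)$ and $u_\star$ for $u(\star)$. Then

$$
\|u\|^2=\tfrac23\mathbb E|u|^2+\tfrac13|u_\star|^2,\qquad
\|T_ju\|^2=\tfrac16\mathbb E|u+u_\star|^2+\tfrac13|\mathbb E\chi_ju|^2 .
$$

Expanding the square gives $\mathbb E|u+u_\star|^2\le\mathbb E|u|^2+2|\mathbb Eu|^2+\frac32|u_\star|^2$.

If $|\mathbb E\chi_j|\le1/4$, the Gram matrix of $1$ and $\bar\chi_j$ has norm at most $5/4$. Hence $|\mathbb Eu|^2+|\mathbb E\chi_ju|^2\le\frac54\mathbb E|u|^2$, and
$$\|T_ju\|^2\le\tfrac7{12}\mathbb E|u|^2+\tfrac14|u_\star|^2\le\tfrac78\|u\|^2.$$

By independence, the expectation in the lemma equals $\langle(\bigotimes_jT_j)\mathbf 1_{\mathcal A},\mathbf 1_{\mathcal A'}\rangle$. Operator norms multiply under tensor products, which proves the claim. ∎

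Fix an algorithm and an integer $k\ge1$, and let the algorithm continue with dummy messages after it stops. Also fix its random coins and all labels on words of length at least $k$. Let $Z_j$ be the remaining finite table of sensor $j$. Let $Z_j[\nu]$ be its restriction to words that begin with $\nu$.

We follow an observer through levels $s=0,\dots,k$. At level $s$, its knowledge $\mathcal F_s$ consists of:

- all labels at $\nu_0,\dots,\nu_{s-1}$;
- all types, and all messages sent in active rounds, in some number of initial epochs.

At level 0 it knows nothing. For a finite random variable $X$, let $\mathrm{KL}(X\mid\mathcal F)$ be the relative entropy, in nats, of its conditional law from the uniform law. This is a function of the observed value of $\mathcal F$.

**Definition 3.** At level $s<k$, put $t_j\triangleq z_j(\nu_s)$ and $\xi\triangleq\sum_jt_j\bmod n$. The level is *good* if
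$$\sum_j\mathrm{KL}(t_j\mid\mathcal F_s)\le m/64,$$
and *bad* otherwise. At a good level, the observer learns one more epoch and all the $t_j$. At a bad level, it learns only the $t_j$. Define the potential
$$\Phi_s\triangleq\sum_j\Phi_{s,j},\qquad\Phi_{s,j}\triangleq\mathrm{KL}(Z_j[\nu_s]\mid\mathcal F_s).$$

**Remark 1.** Given $\mathcal F_s$, the tables $Z_j$ are independent. Indeed, a sensor's messages depend only on its own table and on the hubs' messages. A hub's messages depend only on what it has received. Thus a value of $\mathcal F_s$ imposes a separate constraint on each table. The types of the next epoch remain independent of the tables.

At a good level, let $\Pi$ be the $2W$ bits that the hubs broadcast in the active rounds of the next epoch. Let $A,A'$ be the views of Lemma 8 for that epoch.

**Lemma 9.** Condition on a value of $\mathcal F_s$ at a good level. For each sensor $j$, any guess for $\xi$ computed from $(\Pi,A,Z_j)$ is correct with probability at most $2/n$.

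*Proof.* At least $m/2$ sensors $i$ satisfy $\mathrm{KL}(t_i\mid\mathcal F_s)\le1/32$. By Pinsker's inequality, each of them satisfies $|\mathbb E\chi(t_i)|\le1/4$ for every nontrivial character $\chi$ of $\mathbb Z_n$. Condition also on $Z_j$. At least $m/2-1$ such sensors remain.

Each message of hub 1 is a function of $A$ and the earlier part of $\Pi$. The same holds for hub 2 and $A'$. So fixing $\Pi$ and the guess $a$ defines an event $E$ of the form in Lemma 8. At most $n4^W$ such events partition the probability space.

Fourier inversion on $\mathbb Z_n$ and Lemma 8 give
$$\mathbb P(E,\ \xi=a)\le\mathbb P(E)/n+(7/8)^{(m-2)/4}.$$
Summing over the events bounds the success probability by
$$1/n+n\,2^{m/100}(7/8)^{(m-2)/4},$$
which is at most $2/n$ for large $n$. ∎

**Lemma 10.** At a bad level, $\mathbb E[\Phi_{s+1}\mid\mathcal F_s]\le\Phi_s-m/64$. At a good level, $\mathbb E[\Phi_{s+1}\mid\mathcal F_s]\le\Phi_s+3m$.

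*Proof.* Condition on $\mathcal F_s$ throughout. Let $Y_j\triangleq(Z_j[\nu_sa])_{a\in\mathbb Z_n}$ collect the subtrees below $\nu_s$. The chain rule gives

$$
\Phi_{s,j}=\mathrm{KL}(t_j)+\mathbb E\,\mathrm{KL}(Y_j\mid t_j). \tag{12}
$$

At a bad level, Remark 1 shows that the new law of $Y_j$ is its law given $t_j$. Passing to one subtree cannot increase relative entropy. Summing (12) over $j$ proves the first claim.

At a good level, let $M_j$ be the $W$ bits sent by sensor $j$ in the epoch, and put $O_j\triangleq(\Pi,M_j,t_j)$. Let $E_j$ be the set of tables that have label $t_j$ at $\nu_s$ and produce $M_j$ in response to $\Pi$. By Remark 1, the law of $Z_j$ given $\mathcal F_{s+1}$ is its current law $P_j$ conditioned on $E_j$. This law depends only on $O_j$, so it is also the law of $Z_j$ given $O_j$.

Put $\iota_j\triangleq-\ln P_j(E_j\mid t_j)\ge0$. We claim that

$$
\mathbb Ee^{\iota_j}\le2^W. \tag{13}
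$$

Let $Q(\pi\mid\mu)$ be the probability that the hubs produce $\pi$ when sensor $j$ is made to send the fixed string $\mu$. Then
$$\mathbb P\big(O_j=(\pi,\mu,t)\big)=P_j(t)\,P_j(E_j\mid t)\,Q(\pi\mid\mu).$$
Multiplying by $e^{\iota_j}$ cancels the middle factor. Since $\sum_\pi Q(\pi\mid\mu)=1$ and there are $2^W$ strings $\mu$, (13) follows.

Let $r_j$ be the ratio of $P_j(Y_j\mid t_j)$ to the uniform probability of $Y_j$. By (12), $\mathbb E\ln r_j\le\Phi_{s,j}$. Also $\mathbb E(-\ln r_j)_+\le\mathbb E[1/r_j]\le1$. Hence

$$
\mathbb E(\ln r_j)_+\le\Phi_{s,j}+1. \tag{14}
$$

Conditioning $P_j(\cdot\mid t_j)$ on $E_j$ multiplies probabilities by at most $e^{\iota_j}$. Together with subadditivity of entropy, this gives

$$
\sum_{a}\mathrm{KL}(Z_j[\nu_sa]\mid O_j)\le\mathrm{KL}(Y_j\mid O_j)\le\iota_j+\mathbb E[(\ln r_j)_+\mid O_j]. \tag{15}
$$

The quantity $\Phi_{s+1,j}$ is the term $a=\xi$ on the left of (15). Let $\zeta_j\triangleq\max_a\mathbb P(\xi=a\mid O_j)\le1$. Since $O_j$ is a function of $(\Pi,Z_j)$, Lemma 9 gives $\mathbb E\zeta_j\le2/n$. From (14) and (15),
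$$\mathbb E\Phi_{s+1,j}\le\mathbb E[\zeta_j\iota_j]+\Phi_{s,j}+1.$$
Finally, (13) gives
$$\mathbb E[\zeta_j\iota_j]\le W\,\mathbb E\zeta_j+\mathbb E(\iota_j-W)_+\le2W/n+\mathbb Ee^{\iota_j-W}\le2.$$
Summing over $j$ proves the second claim. ∎

**Theorem 3.** There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $p\ge1$, $D\ge2$ and $B\le n/400$. Let $\mathcal X$ be the unit ball and $\Delta=3$. There is a distribution over graph sequences satisfying Assumption 1, and over $\frac23$-strongly convex, $\frac43$-smooth functions $f_i$, such that the following holds for every $\epsilon\le n^{-5}$. If, under any randomized algorithm, agent 1 outputs an $\epsilon$-solution after $T$ rounds with probability at least $1/2$, then

$$
T\ge c_0\,\frac{Dn}{B\log n}\,\log\frac1\epsilon .
$$

*Proof.* Use the functions of Lemma 7 in the first coordinate, and add $\frac12\sum_{l\ge2}x_l^2$ to each. Then $\Delta=3$ is a valid bound. By strong convexity, the first coordinate of an $\epsilon$-solution is within $3\sqrt\epsilon$ of $x^*$.

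Let $k$ be the largest integer with $\rho^k\ge12\sqrt\epsilon$. For large $n$, we have $k\ge1$ and $k=\Omega(\log(1/\epsilon)/\log n)$. By Lemma 7, a correct output determines $\sigma_1,\dots,\sigma_k$. The bounds below hold for every choice of the coins and deep labels fixed earlier, so they also hold on average.

Put $T_0=\tau\lfloor D/2\rfloor=\Omega(Dn/B)$ and $R=\lceil T/T_0\rceil$. Level 0 is good. If $T\le T_0$, the output is a function of $(\Pi,A)$, and Lemma 9 bounds the success probability by $2/n$. Hence $T>T_0$.

Suppose that $k\ge1000R$. Stop the observer at the first good level at which it already knows $R$ epochs. If there is none, stop at level $k$. It passes at most $R$ good levels before stopping. Since $\Phi_0=0$ and $\Phi_s\ge0$, Lemma 10 shows that it passes at most $192R$ bad levels in expectation.

To reach level $k$, it must pass at least $k-R$ bad levels. By Markov's inequality, this has probability at most $192/999$.

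If it stops earlier, the output of agent 1 is already determined by the observer's knowledge. By Lemma 9, this output identifies the next residue $\xi$ with probability at most $2/n$. The success probability is therefore at most $192/999+2/n<1/2$, a contradiction.

Thus $R>k/1000$, and
$$T\ge T_0\max\{1,\ k/1000-1\}\ge T_0k/2000 .$$
The bounds on $T_0$ and $k$ complete the proof. ∎

Combining Theorems 2 and 3 gives the optimal rate.

**Corollary 1.** Let $n\ge\max\{n_0,p^5\}$, $D\ge2$, $\epsilon\le n^{-5}$, $\delta=1/3$ and $Cp\Lambda^2\le B\le n/(400p)$. Under Assumptions 1 and 2, the optimal worst-case number of rounds is

$$
\tilde\Theta\Big(\frac{Dn}B\log\frac1\epsilon\Big).
$$

The same holds for the subclass of smooth, strongly convex problems with condition number at most 2.

**Remark 2.** The distribution in Theorem 3 does not depend on $\epsilon$, so the theorem also limits asymptotic rates. Suppose the error of agent 1 is almost surely $O(r^t)$ on every instance, with a constant that may depend on the instance and the coins. Choose a constant that works with probability at least $1/2$, and let $t\to\infty$. Theorem 3 gives
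$$r\ge1-O\big(B\log n/(Dn)\big).$$
Thus, on networks with $D=2$, a linear rate independent of $n$ requires messages of $\Omega(n/\log n)$ bits.

**Remark 3.** The construction needs both time variation and unknown out-degrees. If each sensor knew its out-degree, it could divide its contribution by that number, and the hubs could complete a sum in two active rounds. If the types never changed, hub 1 could announce its in-neighbors once, with the same effect.

### 4.2 A Shared Broadcast Channel

In the *blackboard model*, agents write bits on a board that all can read. The board and any shared coins determine who writes next and what the output is. The cost is the worst-case total number of bits written.

**Theorem 4.** Under Assumption 2, an $\epsilon$-solution can be found with probability at least $1-\delta$ using

$$
O\big((np\Lambda+p^5\Lambda^2)\log(p/\epsilon)\big)
$$

bits. For $\epsilon\le(5n)^{-4}$, success with probability $2/3$ requires $\Omega(np\log(1/\epsilon))$ bits in the worst case. Hence, for such $\epsilon$ and $n\ge p^4$, the bit complexity of (1) is $\tilde\Theta(np\log(1/\epsilon))$.

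*Proof.* For Refresh, every agent writes its $pw$ bits. For Estimate, every agent writes $\lceil\log(s_i/\omega)\rceil$ in $O(\Lambda)$ bits, which gives $\hat S\in[S,2S]$. For Publish, every agent writes one bit to indicate membership in $I$, and the members write their publications. Theorem 1 gives the upper bound.

The lower bound is a standard packing argument; compare [11, 14]. Let $\mathcal X$ be the unit ball, $\Delta=2$ and $f_i(x)=\frac12\|x-b_i\|^2$. Draw the $b_i$ independently and uniformly from a maximal $5n\sqrt\epsilon$-separated subset of $\mathcal X$. This set has at least $(5n\sqrt\epsilon)^{-p}\ge\epsilon^{-p/4}$ points.

An $\epsilon$-solution lies within $2\sqrt\epsilon$ of the mean of the $b_i$. It therefore determines any one input once the others are known.

Suppose a protocol writes at most $L$ bits. Some agent $j$ writes at most $L/n$ bits on average. By Markov's inequality, with probability at least $1/3$ the protocol succeeds and agent $j$ writes at most $3L/n$ bits.

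Given all coins and the other inputs, the string written by $j$ determines the output. Each string is thus correct for at most one value of $b_j$. Hence $2^{3L/n+1}\ge\epsilon^{-p/4}/3$. Since $\epsilon\le10^{-4}$, this gives $L=\Omega(np\log(1/\epsilon))$. ∎

## 5. Conclusion

On time-varying broadcast networks, the order-$n$ overhead of row-stochastic methods cannot be removed, and it cannot be paid only once. Up to logarithmic factors, it is needed for every digit, even on well-conditioned scalar problems. VRCG shows that one exact aggregation per digit also suffices for arbitrary convex functions. When the number of agents is large compared with the dimension, this determines the optimal communication in the ranges of Corollary 1 and Theorem 4.

VRCG computes exact centroids, covariances and volumes, and its constants are large. We make no claim of practical efficiency and report no experiments. Our network implementation needs synchronous rounds and a known $D$. We do not know whether the additive term $p^5$ can be reduced to $p^2$.
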